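# A product proof that the maximum k-club problem is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bourjolly, Laporte and Pesant showed that, for every fixed $k\geqslant 1$, the decision form of the maximum $k$-club problem (M$k$CP) is NP-complete on connected undirected graphs. We give a simpler proof, based on one identity: the Cartesian product of an $n$-vertex graph $G$ with $k-1$ copies of $K_n$ has a largest $k$-club of size exactly $n^{k-1}\omega(G)$, where $\omega(G)$ is the clique number of $G$. The argument is the same for even and odd $k$ and uses no auxiliary vertices. The product has $n^k$ vertices, which is polynomial for fixed $k$.

## 1. Introduction

This note gives a short proof that the M$k$CP is NP-hard. Let $G=(V,E)$ be a finite simple undirected graph and let $k$ be a positive integer. The *length* of a chain is its number of edges. A set $S\subseteq V$ is a *$k$-club* if any two of its vertices are linked by a chain of length at most $k$ lying entirely in $S$. The M$k$CP asks for a $k$-club with as many vertices as possible, and we write $\omega_k(G)$ for this number. Thus $\omega_1(G)$ is the clique number $\omega(G)$. If the chains are allowed to leave $S$, one obtains the weaker notion of a *$k$-clique*. Both notions serve as models of cohesive groups in social and biological networks [2,10].

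Bourjolly, Laporte and Pesant [3] established NP-completeness by reduction from the clique problem. They subdivide every edge into a chain of length $k$ and tie the chains together at their middles, by a complete subgraph when $k$ is even and by an extra vertex when $k$ is odd. In each of these two constructions, distances must then be checked for three kinds of vertex pairs. Balasundaram, Butenko and Trukhanov [2] also treated $k$-cliques and graphs of fixed diameter. Hartung et al. [8] gave reductions for $k=2$ on restricted graph classes. Asahiro et al. [1] proved that, for fixed $k\geqslant 2$ and $\varepsilon>0$, approximation within $|V|^{1/2-\varepsilon}$ is NP-hard.

Here the subdivided edges and their interconnections are replaced by a standard graph product. The only distance argument that remains is this: if $k$ letters must be changed in at most $k$ steps, one letter at a time, then each is changed exactly once.

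The two ingredients are classical. Cartesian products are treated in [7], and products with a complete graph occur in other reductions from the clique problem, for example in [4]. The partition into diagonals used below comes from the folklore proof that a family of words of length $k$ over $n$ letters, any two of which agree in some position, has at most $n^{k-1}$ members (see [6] for this problem and its generalization). That proof is an elementary case of Delsarte's code–anticode bound [5]. To our knowledge, these ingredients have not previously been applied to the complexity of the M$k$CP.

Section 2 contains the complete proof. In Section 3, the same construction is used to recover the results of [2] on $k$-cliques and fixed diameter. Conclusions follow in Section 4.

## 2. Complexity analysis

Fix an integer $k\geqslant 1$. We consider the following decision form of the M$k$CP.

> The input is a connected graph $G=(V,E)$ and an integer $t\leqslant |V|$. Is $\omega_k(G)\geqslant t$?

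The only result we take from the literature is Karp's theorem [9] that deciding whether $\omega(G)\geqslant t$, for a given graph $G$ and integer $t$, is NP-complete.

**Proposition 1.** *The decision form of the MkCP belongs to NP.*

**Proof.** A proposed set $S$ is checked by counting its vertices and running a breadth-first search from each of them in the subgraph induced by $S$. □

Now let $G=(V,E)$ be a graph with $V=\{0,1,\dots,n-1\}$. The vertices of a new graph $G_k$ are the $n^k$ *words* $x=(x_1,\dots,x_k)$ with letters in $V$. Two words are adjacent if one is obtained from the other by a *move*. A move changes exactly one letter: the first letter may only be replaced by one of its neighbors in $G$, while the other letters may be changed freely. In other words, $G_k$ is the Cartesian product of $G$ with $k-1$ copies of $K_n$.

The *diagonal* through a word $x$ consists of the $n$ words
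$$
(x_1+j,\dots,x_k+j),\qquad j=0,\dots,n-1,
$$
with addition modulo $n$. The diagonals partition the words into $n^{k-1}$ classes, and two distinct words of the same diagonal differ in all $k$ positions.

**Lemma 1.** $\omega_k(G_k)=n^{k-1}\omega(G)$.

**Proof.** $\geqslant$: Let $C$ be a maximum clique of $G$, and let $S$ consist of the $n^{k-1}\omega(G)$ words whose first letter is in $C$. Any word of $S$ can be turned into any other by correcting the differing letters one at a time. Since $C$ is a clique, these corrections are moves. There are at most $k$ of them and they never leave $S$, so $S$ is a $k$-club.

$\leqslant$: Let $S$ be a $k$-club of $G_k$, and let $x,y\in S$ be distinct words of the same diagonal. Some sequence of at most $k$ moves turns $x$ into $y$. All $k$ letters must change, so each changes exactly once. In particular, $x_1$ becomes $y_1$ in a single move, which means that $x_1$ and $y_1$ are adjacent in $G$. The words of $S$ on any one diagonal therefore have distinct, pairwise adjacent first letters, so there are at most $\omega(G)$ of them. Summing over the diagonals gives $|S|\leqslant n^{k-1}\omega(G)$. □

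**Proposition 2.** *For every fixed $k\geqslant 1$, the decision form of the MkCP is NP-complete.*

**Proof.** Take an instance $(G,t)$ of the clique problem, with $t\leqslant n$. We may assume that $G$ is connected, by adding a vertex adjacent to all others and increasing $t$ by one. Then $G_k$ is also connected, and it can be built in polynomial time because $k$ is fixed. By Lemma 1,
$$
\omega(G)\geqslant t \iff \omega_k(G_k)\geqslant n^{k-1}t .
$$
Together with Proposition 1, this proves the claim. □

The problem is therefore also NP-complete when $k$ is part of the input, since it contains each fixed value of $k$ as a special case and Proposition 1 still applies.

To illustrate Lemma 1, let $k=2$ and let $G$ be the chain $(0,1,2)$. The diagonals are $\{00,11,22\}$, $\{01,12,20\}$ and $\{02,10,21\}$. On each of them, the word beginning with 0 and the word beginning with 2 are three moves apart, so a 2-club contains at most two of its three words. The six words beginning with 0 or 1 attain this bound.

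## 3. Extensions

This section is not needed for Proposition 2. It shows that the following strengthening, due to Balasundaram, Butenko and Trukhanov [2], requires no new construction.

**Proposition 3.** *For all fixed integers $d>k\geqslant 1$, the decision forms of the MkCP and of the maximum $k$-clique problem are NP-complete on graphs of diameter exactly $d$.*

**Proof.** Both problems are in NP by breadth-first search. Every $k$-club is a $k$-clique, and the second half of the proof of Lemma 1 does not require the chains to stay in $S$. Hence a largest $k$-clique of $G_k$ also has $n^{k-1}\omega(G)$ vertices.

It remains to control the diameter. Given a nonempty graph $F$, form $G$ by adding a vertex $u$ adjacent to all vertices of $F$, and attaching to $u$ a pendant chain of length $d-k$. Then $\omega(G)=\omega(F)+1$, and $G$ has diameter $d-k+1$. The distance between two words $x$ and $y$ of $G_k$ equals the distance between $x_1$ and $y_1$ in $G$, plus the number of other positions in which they differ. So $G_k$ has diameter $(d-k+1)+(k-1)=d$.

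Finally, with $n$ the number of vertices of $G$, we have $\omega(F)\geqslant t$ if and only if $G_k$ has a $k$-club, or equivalently a $k$-clique, with at least $n^{k-1}(t+1)$ vertices. □

## 4. Conclusion

The NP-completeness of the M$k$CP for every fixed $k$ follows from the identity $\omega_k(G_k)=n^{k-1}\omega(G)$. Its lower bound comes from correcting letters one at a time, and its upper bound from counting along diagonals. The same identity holds for $k$-cliques and yields hardness for every fixed diameter larger than $k$.

The price of this simplicity is the size of the instance. The graph $G_k$ has $n^k$ vertices, against $O(n+k|E|)$ in [3]. This has no effect on the NP-completeness theorem, but the earlier reductions remain preferable when instance size matters, as it does for the approximation bound of [1] when $k\geqslant 3$.
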